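# An Exact Subquadratic Block Coordinate Method for Banded Nonseparable Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact minimization of a positive definite quadratic plus a nonseparable penalty $c\|Lx\|_1$. This is the subproblem that defines the full search direction of coordinate gradient descent. Suppose that the Hessian and $L$ are banded or, more generally, that their joint sparsity graph has bounded degree and bounded treewidth. For a problem of size $\nu$, we give a deterministic block coordinate method that finds the exact minimizer with $O(\nu^{3/2}\log^{5/2}\nu\,\log(\nu\kappa))$ arithmetic operations and comparisons on real numbers. Here $\kappa$ is a given condition number of the two matrices. The bound does not depend on the linear term or on $c$, and $L$ need not have full rank. The best previous bound of this kind that we know for this class is quadratic. Applications include one-dimensional total variation deblurring with any banded injective blur, and positive definite banded quadratic programs with box constraints.

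**AMS subject classifications:** 90C20, 65K05, 68Q25

**Key words:** Block coordinate descent, total variation, banded quadratic programming, finite termination, arithmetic complexity.

## 1. Introduction

Many restoration and estimation problems have the form

$$\min_x\ f(x)+c\|Lx\|_1, \tag{1.1}$$

where $f$ is smooth, $c>0$, and $L$ is a sparse matrix such as a difference operator. Bai, Ng and Qi [1] applied the coordinate gradient descent method of Tseng and Yun [14] to (1.1). For a matrix $H\succ0$, the search direction on the full index set is

$$d_H(x)=\arg\min_d\Big\{\nabla f(x)^Td+\tfrac12d^THd+c\|L(x+d)\|_1\Big\}. \tag{1.2}$$

Because (1.2) is nonseparable, their implementation replaces the penalty by a separable one. The resulting error is controlled only for small $c$.

Restricting $d$ to a few coordinates does not remove the difficulty. Let $f(x)=\frac12\|x-\mathbf 1\|^2$, let $L$ be the first difference matrix, and let $w<n$. Every $d$ with at most $w$ nonzero entries satisfies $|\mathbf 1^Td|\le w\|Ld\|_1$. Hence the nonoptimal point $(1-c/w)\mathbf 1$ is optimal on every block of $w$ coordinates.

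We therefore ask what it costs to solve (1.2) exactly. We treat the more general problem

$$\min_{x\in\mathbb R^n}\ \tfrac12x^THx-h^Tx+\sum_{i=1}^m\psi_i\big((Lx)_i\big),\qquad \psi_i(t)=\sup_{a_i\le p\le b_i}pt, \tag{1.3}$$

where $H\succ0$ and $-\infty\le a_i<b_i\le\infty$. Its unique minimizer is denoted by $x^*$. The choice $[a_i,b_i]=[-c,c]$ gives (1.2) in the variable $x+d$, and half-lines give sign constraints on $Lx$. The dual of (1.3) is a least squares problem with box constraints.

Special structure can make (1.3) easy. For first differences and $H=I$ there are linear time algorithms [4, 10]. Tridiagonal P-matrix complementarity problems can be solved in polynomial time by a direct method, which does not extend in an evident way to larger bandwidth [6]. The path algorithm of [13] handles general $L$, but its cost depends on the number of breakpoints.

For general banded matrices, two lines of work are closest to ours.

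- Dong, Lee and Ye [5] solve convex programs of bounded treewidth to accuracy $\epsilon$ in expected time nearly linear in the size and logarithmic in $1/\epsilon$. Exact solutions do not follow at this cost. Even for small integer data, $Lx^*$ can have nonzero entries of size $2^{-\Omega(n)}$ (Example 5.1).
- The variable fixing method of Tardos [12] removes the dependence on the right-hand side and the linear term. It was extended to strictly convex quadratic programs in [7] and to approximate solvers in [3]. It may fix only one variable per solve, so its combination with [5] still takes quadratic time.

Our main result, Theorem 4.1, breaks this quadratic bound. Put $\nu=n+m$. If the sparsity graph of $H$ and $L$ has bounded degree and bounded treewidth, then $x^*$ can be computed deterministically with

$$O\big(\nu^{3/2}\log^{5/2}\nu\,\log(\nu\kappa)\big)$$

operations. The number $\kappa$ is a given condition bound that depends only on $H$ and $L$ (Assumption 2.2). For the difference matrices of [1], it can be taken to be $n^{O(1)}\operatorname{cond}(H)$.

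The method divides the variables into about $\sqrt\nu$ pieces. Each phase first works only on the pieces that fail a local test. This can be insufficient, because a piece that passes the test may be disturbed from far away. The new observation is that this happens only a bounded number of times per piece. The rest of the problem sees a piece through a bounded number of variables, and each such disturbance reduces the determinant of a quadratic form in those variables. Consequently only about $\sqrt\nu$ phases have to treat the whole problem.

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. We make no claim about bit lengths. The norm $\|\cdot\|$ is Euclidean. A *box* is a product of nonempty closed intervals, which may be points or unbounded, and $\Pi_X$ is the projection onto a box $X$. Subscripts by index sets denote subvectors and submatrices, and $L_{\mathcal F}$ consists of the rows of $L$ in $\mathcal F$.

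Section 2 describes the method, and Section 3 bounds the total size of its blocks. Section 4 gives the implementation and the operation count. Section 5 contains applications, and Section 6 concludes.

## 2. The block coordinate method

For $p\in\mathbb R^m$, put

$$x(p)=H^{-1}(h-L^Tp),\qquad z(p)=Lx(p),\qquad \phi(p)=\tfrac12x(p)^THx(p).$$

Then $\nabla\phi=-z$ and $\nabla^2\phi=M:=LH^{-1}L^T$. On any box $X$ the function $\phi$ attains its minimum, since $L^TX$ is a closed polyhedron. All minimizers have the same $x(p)$, and they are the zeros of the residual

$$r_X(p)=\Pi_X\big(p+z(p)\big)-p.$$

For $X=\prod_i[a_i,b_i]$, the equation $r_X(p)=0$ says that $p_i\in\partial\psi_i(z_i(p))$ for all $i$. It therefore implies $x(p)=x^*$.

The *sparsity graph* has the vertices $x_1,\dots,x_n,p_1,\dots,p_m$. It joins $x_j$ to $x_l$ when $j\ne l$ and $H_{jl}\ne0$, and it joins $p_i$ to $x_j$ when $L_{ij}\ne0$. The *interface* $\Gamma(I)$ of a vertex set $I$ consists of both ends of all edges that leave $I$. We write $i\in I$ for $p_i\in I$.

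**Assumption 2.1.** *We are given a rooted binary tree of depth $\ell=O(\log\nu)$ whose leaves are the vertices of the sparsity graph. Each node $I$, identified with its set of leaves, satisfies $|\Gamma(I)|\le k$, where $1\le k\le\nu$.*

**Assumption 2.2.** *We are given $0<\underline\lambda\le\bar\lambda$ such that $M\preceq\bar\lambda I$ and every nonsingular principal submatrix of $M$ has smallest eigenvalue at least $\underline\lambda$. We put $\kappa=\bar\lambda/\underline\lambda$.*

**Remark 2.1.** Suppose that the vertices can be ordered so that all edges have length at most $w$. Repeated halving then gives Assumption 2.1 with $k\le4w$.

For bounded treewidth, a binary tree decomposition of bounded width and logarithmic depth can be found in linear time [2]. Attach each vertex as a leaf to the highest bag containing it, and make the tree binary. The outside neighbours of the vertices attached in a subtree lie in its top bag. Hence $k=O(1)$ if the degree is also bounded.

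If $L$ has full row rank, Assumption 2.2 just asks for bounds on the spectrum of $M$.

Multiplying the objective of (1.3) by $\bar\lambda$, we may assume $M\preceq I$. Fix

$$N=\max\{100,\nu^2,\kappa\},\qquad \omega=N^{-14},\qquad R=\big\lceil\sqrt{k\ell\nu}\,\big\rceil .$$

We often use $10\sqrt\nu\le N$. The *pieces* are the maximal nodes with at most $R$ vertices. They partition the vertex set. At each depth at most $\nu/R$ nodes have more than $R$ vertices, so the number $s$ of pieces satisfies

$$s\le1+\ell\nu/R. \tag{2.1}$$

The algorithm maintains a partition of $\{1,\dots,m\}$ into *free* indices $\mathcal F$, *bound* indices $\mathcal B$ and *undecided* indices $\mathcal U$. Each $i\in\mathcal B\cup\mathcal U$ has a selected finite endpoint $e_i\in\{a_i,b_i\}$. For $\mathcal J\subseteq\mathcal U$, let $X_{\mathcal J}$ be the box whose $i$-th factor is

$$\mathbb R\quad(i\in\mathcal F),\qquad [a_i,b_i]\quad(i\in\mathcal J),\qquad \{e_i\}\quad\text{otherwise}.$$

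A *base point* is a minimizer $\bar p$ of $\phi$ on $X_\emptyset$. Thus $\bar p_i=e_i$ on $\mathcal B\cup\mathcal U$ and $z_{\mathcal F}(\bar p)=0$. The vector $g=z_{\mathcal U}(\bar p)$ does not depend on the choice of $\bar p$.

We next define the local test. A *variation* $v$ on a piece $I$ assigns values $x_j[v]$ and $p_i[v]$ to the vertices of $I\cup\Gamma(I)$ so that

$$(Hx[v]+L^Tp[v])_j=0\qquad\text{for all }x_j\in I.$$

For $i\in I$ put $z_i[v]=(Lx[v])_i$, and let

$$|v|^2=\sum_{i\in I}\big(p_i[v]^2+z_i[v]^2\big).$$

Any two points $p,p'$ induce a variation on $I$, namely the restriction of $(x(p')-x(p),\,p'-p)$. It satisfies $|v|\le\sqrt2\|p'-p\|$.

A variation is *admissible* if $p_i[v]=0$ on $I\cap(\mathcal B\cup\mathcal U)$ and $z_i[v]=0$ on $I\cap\mathcal F$. Define

$$\Phi_I=\min_{v\text{ admissible}}\ \Big\{\sum_{i\in I\cap\mathcal U}\big(g_i+z_i[v]\big)^2+\omega^2|v|^2\Big\}. \tag{2.2}$$

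Thus $\Phi_I$ is small when a moderate change outside $I$ could cancel $g$ on $I$.

Each phase has a scale $\Delta$ and a tolerance $\eta=\omega\Delta$. An index $i$ is *narrow* in the phase if $\eta<b_i-a_i\le N^2\Delta$. A *$\mathcal J$-solution* is a point $p\in X_{\mathcal J}$ with

$$z_{\mathcal F}(p)=0,\qquad |p_i-e_i|\le3N\Delta\quad(i\in\mathcal J),\qquad \|r_{X_{\mathcal J}}(p)\|\le\eta. \tag{2.3}$$

Lemma 4.1 shows how to compute one.

**Algorithm 2.1.**

**Step 0.** Put the indices with $[a_i,b_i]=\mathbb R$ in $\mathcal F$. Put all other indices in $\mathcal U$, with any finite endpoints. Set $\mathcal B=\emptyset$.

**Step 1.** If $g=0$, return $x(\bar p)$. Otherwise start a phase: choose $\Delta$ with $\|g\|\le\Delta\le N\|g\|$, and set $\theta=N^{-7}\Delta$ and $\eta=\omega\Delta$.

**Step 2.** *Mark* each piece $I$ that contains a narrow index or has $\Phi_I>N^8\eta^2$. Let $\mathcal J$ consist of the undecided indices in marked pieces.

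**Step 3.** Compute a $\mathcal J$-solution $p$. If $\|z_{\mathcal U\setminus\mathcal J}(p)\|\le\theta$, set $\varepsilon=N^2\theta$. Otherwise call the phase *full*, replace $\mathcal J$ by $\mathcal U$, compute a $\mathcal U$-solution $p$, and set $\varepsilon=N^2\eta$.

**Step 4.** For each $i\in\mathcal J$, apply the first rule that fits.

- If $z_i(p)>\varepsilon$, move $i$ to $\mathcal B$ with $e_i=b_i$. If $z_i(p)<-\varepsilon$, move it to $\mathcal B$ with $e_i=a_i$.
- If $p_i$ is farther than $\varepsilon$ from both endpoints, move $i$ to $\mathcal F$.
- If $|p_i-e_i|>\varepsilon$, replace $e_i$ by the other endpoint.

Return to Step 1.

We say that an index *changes* when its class or its selected endpoint changes.

### 2.1. Properties of the dual problem

We need an error bound whose constant is independent of the box. Such bounds go back to Hoffman [8]; see also [15]. We include a proof to fix the constant.

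**Lemma 2.1.** *For every box $X$ and every $p\in\mathbb R^m$, some minimizer $\hat p$ of $\phi$ on $X$ satisfies $\|p-\hat p\|\le3N\|r_X(p)\|$.*

*Proof.* First let $p\in X$. Choose a minimizer $\hat p$ closest to $p$ in the $\ell_1$ norm, and put $d=\hat p-p$. Say that $u$ conforms to $d$ if each $u_i$ is a nonnegative multiple of $d_i$.

No nonzero $u$ with $L^Tu=0$ conforms to $d$, since $\hat p-tu$ would be a closer minimizer for small $t>0$. Hence the polyhedron of conforming $u$ with $L^Tu=L^Td$ is bounded. The support of each of its vertices indexes independent rows of $L$. By Assumption 2.2, each vertex satisfies $\|u\|^2\le Nu^TMu=Nd^TMd$. Since $d$ is a convex combination of vertices,

$$\|d\|^2\le Nd^TMd.$$

Put $r=r_X(p)$. The projection inequality gives $(z(p)-r)^T(d-r)\le0$, and optimality gives $-z(\hat p)^T(d-r)\le0$. Adding them and using $z(p)-z(\hat p)=Md$, we obtain

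$$d^TMd\le r^T(Md+d)\le2\|r\|\,\|d\|.$$

Thus $\|d\|\le2N\|r\|$.

For general $p$, apply this to $p+r_X(p)\in X$. Its residual has norm at most $\|r_X(p)\|$, because the map $p\mapsto\Pi_X(p+z(p))$ is nonexpansive. □

**Lemma 2.2.** *Let $\mathcal F,\mathcal C$ partition the indices, and let $u\in\mathbb R^{\mathcal C}$ and $v\in\operatorname{range}L_{\mathcal F}$. There is a vector $d$ with $d_{\mathcal C}=u$, $(Md)_{\mathcal F}=v$ and $\|d\|\le2N\|u\|+N\|v\|$.*

*Proof.* Take $d_{\mathcal F}=M_{\mathcal F\mathcal F}^{+}(v-M_{\mathcal F\mathcal C}u)$, noting that $M_{\mathcal F\mathcal F}$ and $L_{\mathcal F}$ have the same range. Interlacing with a largest nonsingular principal submatrix gives $\|M_{\mathcal F\mathcal F}^{+}\|\le N$. □

## 3. Convergence analysis

Primes denote the quantities of the next phase. Unless stated otherwise, $p$ is the point used in Step 4.

The algorithm uses a point with $z_{\mathcal F}(p)=0$ only through $x(p)$ and $p_{\mathcal B\cup\mathcal U}$, and the latter determines the former. In the analysis we may therefore choose its free coordinates conveniently.

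**Lemma 3.1.** *Under Assumption 2.2, the following statements hold.*

(a) *In every phase, the minimizers of $\phi$ on $X_{\mathcal U}$ give $x^*$, and*

$$|p_i-e_i'|\le\varepsilon\quad(i\in\mathcal B'\cup\mathcal U'),\qquad |z_i(p)|\le\varepsilon\quad(i\in\mathcal F'\cup\mathcal U'). \tag{3.1}$$

(b) *The points can be chosen so that, in every phase,*

$$\|p-\bar p\|\le N^3\Delta,\qquad \|\bar p'-\bar p\|\le2N^3\Delta,\qquad \|g'\|\le2N^{-3}\Delta.$$

*In particular, $\Delta'\le\Delta/N$.*

(c) *Each index is narrow in at most 16 phases and changes at most 17 times. The algorithm returns $x^*$ after at most $17m$ phases.*

*Proof.* (a) The first assertion holds initially. Suppose it holds in the present phase. The norm of $r_{X_{\mathcal U}}(p)$ is at most $\eta$ in a full phase and at most $\eta+\theta$ otherwise. By Lemma 2.1, a minimizer $\hat p$ on $X_{\mathcal U}$ satisfies $\|p-\hat p\|\le\varepsilon$. Hence also $\|z(p)-z(\hat p)\|\le\varepsilon$.

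If $i$ moves to $\mathcal B$, then $z_i(\hat p)$ is nonzero with the tested sign. So $\hat p_i=e_i'$, and this endpoint is finite. If $i$ moves to $\mathcal F$, then $\hat p_i$ is interior and $z_i(\hat p)=0$. Thus $\hat p$ also minimizes $\phi$ on the next box, which proves the first assertion by induction.

The inequalities (3.1) follow from these observations and the rules of Step 4. For $i\in\mathcal U\setminus\mathcal J$ they follow from the test in Step 3.

(b) By (2.3) and Lemma 2.2 with $v=0$, we can take

$$\|p-\bar p\|\le2N\cdot3N\sqrt m\,\Delta\le N^3\Delta.$$

By (3.1) and Lemma 2.2 for the new partition, we can then take

$$\|\bar p'-p\|\le3N\sqrt m\,\varepsilon\le N^2\varepsilon.$$

It follows that $\|g'\|\le(\sqrt m+N^2)\varepsilon$. The claims follow because $\varepsilon\le N^{-5}\Delta$.

(c) An index is narrow only when $\Delta/(b_i-a_i)\in[N^{-2},N^{14})$. By (b), this happens in at most 16 phases.

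An index changes class at most once. If it switches endpoints while remaining undecided, then

$$\eta<\varepsilon<b_i-a_i\le3N\Delta+\varepsilon\le N^2\Delta,$$

so it is narrow. Hence it changes at most 17 times.

Every phase changes some index. Otherwise $g'=g$, which contradicts $\|g\|\ge\Delta/N$ and (b). So there are at most $17m$ phases. When $g=0$ we have $r_{X_{\mathcal U}}(\bar p)=0$, and (a) gives $x(\bar p)=x^*$. □

The next lemma charges marked pieces to changes of indices.

**Lemma 3.2.** *The total number of marks, summed over all phases, is at most $254m$.*

*Proof.* Narrow indices account for at most $16m$ marks.

Suppose that no index of a piece $I$ changes in the present phase or in the next 13 phases. Let $\bar p''$ be the base point after these 14 phases, or the final base point if the algorithm stops earlier. By Lemma 3.1(b), its vector $g''$ satisfies $\|g''\|\le N^{-14}\Delta=\eta$.

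The variation $v$ induced by $\bar p,\bar p''$ on $I$ is admissible. Summing the geometrically decreasing bounds of Lemma 3.1(b) gives $|v|\le3N^3\Delta$. Therefore

$$\Phi_I\le\eta^2+9N^6\eta^2\le N^8\eta^2.$$

Every mark caused by $\Phi_I$ can thus be charged to a change in $I$ within 14 phases. Each change is charged at most 14 times. The total is at most $16m+14\cdot17m=254m$. □

We now come to the main estimate.

**Lemma 3.3.** *Under Assumptions 2.1 and 2.2, there are at most $29ks$ full phases.*

*Proof.* We attach a potential to each piece and show that every full phase decreases one of these potentials.

*The potential.* For a variation $v$ on a piece $I$, put

$$S_I(v)=\sum_{i\in I\cap(\mathcal B\cup\mathcal U)}p_i[v]^2+\sum_{i\in I\cap(\mathcal F\cup\mathcal U)}z_i[v]^2.$$

Both index sets shrink as the algorithm runs, so $S_I'\le S_I$.

The restrictions of variations to $\Gamma(I)$ form a fixed space of dimension at most $k$. On this space define the quadratic forms

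$$G_I(\xi)=\min_{v|_{\Gamma(I)}=\xi}\big\{S_I(v)+\omega^2|v|^2\big\},\qquad G_I^0(\xi)=\min_{v|_{\Gamma(I)}=\xi}|v|^2.$$

The form $G_I^0$ does not depend on the phase, and

$$\omega^2G_I^0\le G_I'\le G_I\le2G_I^0.$$

Take determinants on the quotient by the kernel of $G_I^0$. Suppose that some $\xi$ satisfies

$$G_I(\xi)>0,\qquad G_I'(\xi)\le G_I(\xi)/N. \tag{3.3}$$

All eigenvalues of $G_I'$ relative to $G_I$ are at most 1, and one of them is at most $1/N$. Hence $\det G_I'\le\det G_I/N$. For a given piece, (3.3) can therefore occur in at most

$$k\log_N(2\omega^{-2})\le29k$$

phases. It remains to find such a piece in each full phase.

*A direction that is small after the phase.* Fix a full phase. Let $\mathcal J$ be the set from Step 2, let $p^1$ be the rejected $\mathcal J$-solution, and let $p$ be the $\mathcal U$-solution. Here $\varepsilon=N^2\eta$.

For an unmarked piece $I$, let $v_I$ attain the minimum in (2.2). Then

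$$\sum_{i\in I\cap\mathcal U}\big(g_i+z_i[v_I]\big)^2\le N^8\eta^2,\qquad |v_I|\le N^4\Delta. \tag{3.4}$$

Let $w_I$ be the variation induced by $\bar p,p$, minus $v_I$. Let $\xi_I$ be its restriction to $\Gamma(I)$. By Lemma 3.1(b) and (3.4), we have $|w_I|\le2N^4\Delta$.

For $i\in I\cap(\mathcal B'\cup\mathcal U')$, we have $p_i[w_I]=p_i-e_i$. If $e_i'\ne e_i$, then

$$b_i-a_i\le3N\Delta+\varepsilon\le N^2\Delta.$$

Since $I$ contains no narrow index, this forces $|e_i'-e_i|\le\eta$. In either case, (3.1) gives $|p_i[w_I]|\le2N^2\eta$.

For $i\in I\cap(\mathcal F'\cup\mathcal U')$, we have

$$z_i[w_I]=z_i(p)-\big(z_i(\bar p)+z_i[v_I]\big).$$

The first term is bounded by (3.1). The second vanishes on $\mathcal F$ and is bounded on $\mathcal U$ by (3.4). Consequently

$$S_I'(w_I)^{1/2}\le3\sqrt m\,N^2\eta+N^4\eta\le2N^4\eta.$$

Put $\sigma=N^{-9}\Delta$. We have shown that every unmarked piece satisfies

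$$G_I'(\xi_I)\le8N^8\eta^2\le\sigma^2/N. \tag{3.5}$$

*One of these directions was large before the phase.* Suppose that $G_I(\xi_I)\le\sigma^2$ for every unmarked $I$. Choose variations $u_I$ with interface values $\xi_I$ and $S_I(u_I)\le\sigma^2$.

The variation $w_I-u_I$ vanishes on $\Gamma(I)$. Its extension by zero therefore satisfies $Hx+L^Tp=0$ globally, and its $p$- and $z$-components vanish outside $I$. Subtracting all these extensions from $(x(p),p)$ gives a pair $(x(p^\dagger),p^\dagger)$.

On marked pieces, $p^\dagger$ and $z(p^\dagger)$ agree with $p$ and $z(p)$. On an unmarked piece $I$, they differ from $\bar p$ and $z(\bar p)$ by the components of $v_I+u_I$. Explicitly, for $i\in I$,

$$\begin{aligned}
p_i^\dagger-e_i&=p_i[u_I] &&(i\in\mathcal B\cup\mathcal U),\\
z_i(p^\dagger)&=z_i[u_I] &&(i\in\mathcal F),\\
z_i(p^\dagger)&=g_i+z_i[v_I]+z_i[u_I] &&(i\in\mathcal U).
\end{aligned}$$

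The boxes $X_{\mathcal J}$ and $X_{\mathcal U}$ have the same factors on marked pieces. Using (3.4) and $N^4\eta\le\sigma$, we obtain

$$\|r_{X_{\mathcal J}}(p^\dagger)\|\le\eta+\sqrt s\,\sigma,\qquad \|z_{\mathcal U\setminus\mathcal J}(p^\dagger)\|\le2\sqrt s\,\sigma.$$

All minimizers on $X_{\mathcal J}$ have the same $z$. Applying Lemma 2.1 to both $p^\dagger$ and $p^1$ gives

$$\|z(p^\dagger)-z(p^1)\|\le3N\big(2\eta+\sqrt s\,\sigma\big).$$

Hence

$$\|z_{\mathcal U\setminus\mathcal J}(p^1)\|\le10N\sqrt s\,\sigma\le N^2\sigma=\theta.$$

This contradicts the rejection of $p^1$. Some unmarked piece therefore has $G_I(\xi_I)>\sigma^2$, and (3.5) gives (3.3) for that piece. □

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, Algorithm 2.1 returns the exact minimizer of (1.3) after at most $17m$ phases. The sum of $|\mathcal J|$ over all $\mathcal J$-solutions that it computes is $O(m\sqrt{k\ell\nu})$.*

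*Proof.* The first statement is Lemma 3.1(c). By Lemmas 3.2 and 3.3, the sum is at most $254mR+29ksm$. Now use (2.1) and the choice of $R$. □

## 4. Implementation

We show that a $\mathcal J$-solution costs nearly linear time in $|\mathcal J|$, however many other variables it affects. A *node operation* means $O(k^3)$ operations.

### 4.1. Maintaining the linear system

Every point that we use solves a system

$$Hx+L^Tp=\tau_0h,\qquad \alpha_ip_i-\beta_i(Lx)_i=\gamma_i\tau_0+\delta_i\tau_1\quad(1\le i\le m). \tag{4.1}$$

For $i\in\mathcal F$ the equation is $(Lx)_i=0$. For the other indices, $\alpha_i>0$ and $\beta_i\ge0$. The *base equations* are those with $p_i=e_i\tau_0$ off $\mathcal F$.

Eliminating $p_i$ for $i\notin\mathcal F$ leaves the optimality conditions of a strictly convex quadratic on $\ker L_{\mathcal F}$. Thus (4.1) is solvable for every $\tau\in\mathbb R^2$. It determines $x$, $z=Lx$ and all $p_i$ with $i\notin\mathcal F$. Taking $\tau=(1,t)$ gives the solution at time $t$, and $\tau=(0,1)$ gives its derivative.

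A *local solution* at a node $I$ consists of $\tau$ and values on $I\cup\Gamma(I)$ that satisfy the equations belonging to the vertices of $I$. Its *trace* consists of $\tau$ and the values on $\Gamma(I)$.

A local solution with zero trace extends by zero to a solution of (4.1) with $\tau=0$. Hence the trace determines all local values of $x$, of $z$, and of $p$ off $\mathcal F$.

At each node we store the space $\mathcal T_I$ of traces, whose dimension is at most $k+2$. The local solutions at a parent are the pairs of local solutions at its children that agree on their shared variables. These shared variables belong to both traces. One node operation therefore computes $\mathcal T_I$ from the children, together with a linear choice of child traces for each trace at $I$.

We also store the following quadratic forms on $\mathcal T_I$:

- $W_I^1$, the value of $\sum_{i\in I\cap\mathcal U}z_i^2$;
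- $W_I^2$, the least value of $\sum_{i\in I}(p_i^2+z_i^2)$ among local solutions with the given trace.

The first is obtained by adding the children's forms. The second is obtained by minimizing their sum over compatible child traces. At a leaf, all these objects are computed directly.

Building the structure takes $O(\nu)$ node operations. Changing one equation or one summand takes $O(\ell)$ node operations, as does reading one value by descending from the root.

### 4.2. Solving a block

We use a target-following interior point method [9] with partial updating in the sense of Karmarkar [11]. Maintaining such a method on a tree is the approach of [5]. For bounded interfaces, the following deterministic version suffices.

**Lemma 4.1.** *Under Assumptions 2.1 and 2.2, in any phase a $\mathcal J$-solution can be computed with $O(|\mathcal J|\,\ell^2\log N)$ node operations.*

*Proof.* If $\mathcal J$ is empty, take the base point. Otherwise let $d=|\mathcal J|$, and keep the base equations outside $\mathcal J$.

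*Reduction to a bounded box.* We have $\|r_{X_{\mathcal J}}(\bar p)\|\le\Delta$. By Lemma 2.1, the minimum on $X_{\mathcal J}$ is unchanged if its factors on $\mathcal J$ are replaced by

$$[l_i,u_i]=[a_i,b_i]\cap[e_i-3N\Delta,\ e_i+3N\Delta].$$

Introduce slacks $y_{i,+}=u_i-p_i$ and $y_{i,-}=p_i-l_i$, and multipliers with $w_{i,+}-w_{i,-}=z_i$. We index the $2d$ pairs by $j=(i,\pm)$.

If all slacks and multipliers are positive, convexity and a projected gradient step give

$$\tfrac12\|r_{X_{\mathcal J}}(p)\|^2\le\phi(p)-\min_{X_{\mathcal J}}\phi\le\sum_jy_jw_j. \tag{4.2}$$

Call such a state *$\mu$-centred* if $|y_jw_j-\mu|\le\mu/4$ for all $j$.

Start at the midpoint of the bounded box. There $\|z_{\mathcal J}\|\le2N^3\Delta$ by Lemma 2.2. The choice

$$\mu_0=N^5\Delta^2,\qquad w_{i,\pm}=\mu_0/y_{i,\pm}\pm z_i/2$$

is $\mu_0$-centred. By (4.2), any $\mu$-centred state with $\mu\le\eta^2/N$ gives a $\mathcal J$-solution. Only $O(\log N)$ halvings of $\mu$ are needed, so it suffices to perform one with $O(d\ell^2)$ node operations.

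*One halving.* Let $\pi_j$ be the initial products, and put $c_j=\mu/2-\pi_j$. Thus $|c_j|\le3\mu/4$. Time $t$ runs from 0 to 1.

Each $i\in\mathcal J$ stores the time $\bar t_i$ of its last *refresh* and the values $\bar y_j,\bar w_j$ of its two pairs at that time. All indices are refreshed at time 0. Between refreshes we impose

$$\bar w_j(y_j-\bar y_j)+\bar y_j(w_j-\bar w_j)=(t-\bar t_i)c_j. \tag{4.3}$$

Eliminating the two multipliers gives an equation of the form (4.1), with $\beta_i=1$ and

$$\alpha_i=\bar w_{i,+}/\bar y_{i,+}+\bar w_{i,-}/\bar y_{i,-}>0.$$

A refresh changes this one equation and leaves the current state unchanged.

Define the *rate* and the *action* of $i$ by

$$\rho_i=\sum_{j=(i,\pm)}\Big[(\dot y_j/\bar y_j)^2+(\dot w_j/\bar w_j)^2\Big],\qquad A_i(t)=\int_{\bar t_i}^t\rho_i.$$

We claim that, as long as every action is at most $1/8$, all slacks and multipliers stay positive and

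$$|y_jw_j-\pi_j-tc_j|\le t\mu/8. \tag{4.4}$$

We argue by induction over the refreshes. By (4.4), the stored products lie in $[3\mu/8,11\mu/8]$. The Cauchy–Schwarz inequality gives

$$\Big(\frac{y_j-\bar y_j}{\bar y_j}\Big)^2+\Big(\frac{w_j-\bar w_j}{\bar w_j}\Big)^2\le(t-\bar t_i)A_i(t)\le\frac{t-\bar t_i}{8}.$$

This proves positivity. By (4.3), the product error added since the last refresh is $(y_j-\bar y_j)(w_j-\bar w_j)$. Its absolute value is at most

$$\frac{11\mu}{8}\cdot\frac{t-\bar t_i}{16}\le\frac{\mu(t-\bar t_i)}8.$$

This proves (4.4). In particular, the state at $t=1$ is $(\mu/2)$-centred.

We also have $\sum_j\dot y_j\dot w_j=-\dot p^T\dot z=\dot p^TM\dot p\ge0$. Differentiate (4.3), square it, divide by $\bar y_j\bar w_j$, and sum over $j$. This yields

$$\frac{3\mu}{8}\sum_i\rho_i\le\sum_j\frac{c_j^2}{\bar y_j\bar w_j}\le3d\mu,\qquad\text{so}\qquad\sum_i\rho_i\le8d. \tag{4.5}$$

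*Scheduling the refreshes.* Advance time in $128d$ equal steps. By (4.5), one step adds at most $1/16$ to any action.

The rate $\rho_i$ is a quadratic form in $(p_i,\tau_1)$, evaluated on the solution with $\tau=(0,1)$. We can therefore store at each node the form $W_I^3$ that gives $\sum_{i\in I\cap\mathcal J}\rho_i$. Nodes that miss $\mathcal J$ are ignored below.

Each node holds a positive semidefinite matrix $T_I$, initially zero. It is a weighted sum of outer products of traces. Its *load* is $\operatorname{tr}(W_I^3T_I)$.

After a time step, add to the root the outer product of $\tau=(0,1)$, multiplied by the step length. To *push* a node, transfer its matrix to the children through the stored linear maps and reset it to zero. A push costs one node operation and preserves the total load.

Put $\vartheta=1/(16(\ell+1))$. After each step, repeat the following while some node has load at least $\vartheta$.

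- If the node is internal, push it.
- If it is a leaf, push all its ancestors from the root downwards, reset its matrix, and refresh its index.

A refresh thus alters only nodes whose matrices are zero, so all recorded loads remain valid. The action of an index is at most the sum of the loads on its path to the root. It is therefore at most $1/16$ when the loop ends, and at most $1/8$ throughout the next step.

By (4.5), the total load introduced is at most $8d$. Each push triggered by the threshold moves load at least $\vartheta$ down one level. There are at most $8d\ell/\vartheta$ such pushes. Each refresh removes load at least $\vartheta$, so there are at most $8d/\vartheta$ refreshes, each costing $O(\ell)$ node operations. The total is $O(d\ell^2)$. □

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, the exact minimizer of (1.3) can be computed deterministically with*

$$O\big(k^{7/2}\,\nu^{3/2}\log^{5/2}\nu\,\log(\nu\kappa)\big)$$

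*operations. The bound is independent of $h$, $a$ and $b$.*

*Proof.* By Theorem 3.1 and Lemma 4.1, the block solves take $O(m\sqrt{k\ell\nu}\,\ell^2\log N)$ node operations. This gives the stated bound. It remains to account for the other steps, for which we keep the base equations in the tree.

In Step 1, the form $W^1$ at the root gives $\|g\|^2$. Descend repeatedly to the child with the larger value of $W_I^1/|I|$. This finds an index with $g_i^2\ge\|g\|^2/\nu$, and we take $\Delta=N|g_i|$.

In Step 2, the traces $\bar\xi_I$ of the base point at all pieces are found with $O(s)$ node operations. Admissible variations are exactly the local solutions with $\tau=0$. Hence

$$\Phi_I=\min_{\xi\in\mathcal T_I,\ \tau=0}\big\{W_I^1(\bar\xi_I+\xi)+\omega^2W_I^2(\xi)\big\},$$

which takes one node operation. Narrow indices are found by binary search in a presorted list of the widths $b_i-a_i$. Listing $\mathcal J$ costs $O(R)$ per marked piece.

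The test in Step 3 subtracts the terms in $\mathcal J$ from $W^1$ at the root. This test, Step 4, and the restoration of the base equations take $O(\ell(|\mathcal J|+1))$ node operations.

Over at most $17m$ phases, all these costs are within the stated bound. One final traversal of the tree gives $x^*$. □

## 5. Application to signal restoration

Let $D_j$ be the difference matrix of order $j$. The matrices used in [1] are, up to sign, $D_1$ and the square tridiagonal matrix with diagonal $2$ and off-diagonals $-1$.

**Corollary 5.1.** *Let $H\succ0$ have fixed bandwidth, and suppose that positive lower and upper bounds on its spectrum are given, with ratio $\gamma$. Let $L$ be one of the following:*

- *$D_j$ for a fixed $j$;*
- *the square second difference matrix above;*
- *$D_1$ stacked on the identity.*

*Then (1.3) can be solved exactly with $O(n^{3/2}\log^{5/2}n\,\log(n\gamma))$ operations. In particular, this applies to the direction (1.2), for every $x$ and every $c>0$.*

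*Proof.* Remark 2.1 gives $k=O(1)$, and $\|L\|=O(1)$.

The matrix $D_1$, with or without the identity, is totally unimodular. Any independent set of its rows contains a nonsingular square submatrix whose inverse has entries in $\{0,\pm1\}$. Its smallest singular value is therefore at least $1/n$.

Each of the other matrices is a product of a fixed number of first difference matrices, or has the form $DD^T$ for one such matrix $D$. It has full row rank and smallest singular value at least $n^{-O(1)}$, and so does every subset of its rows.

Thus Assumption 2.2 holds with $\kappa=n^{O(1)}\gamma$. □

Taking $H=2A^TA$ and $h=2A^Ty$ solves the deblurring problem

$$\min_x\ \|Ax-y\|^2+c\|Lx\|_1$$

for any banded blur $A$ of full column rank. The conditioning of the blur enters only through a logarithm. The third choice of $L$ adds an $\ell_1$ penalty or nonnegativity constraints to total variation.

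**Corollary 5.2.** *For fixed bandwidth, the following can be computed exactly with $O(n^{3/2}\log^{5/2}n\,\log(n\kappa))$ operations.*

(a) *The minimizer of $\frac12p^TMp-q^Tp$ over $a\le p\le b$, where $M\succ0$ is a banded $n\times n$ matrix and $\kappa$ is the ratio of given bounds on its spectrum.*

(b) *The optimal residual $h-Ap$ in $\min_{a\le p\le b}\|Ap-h\|$, where $A$ is banded with $O(n)$ rows and columns and $A^TA$ satisfies Assumption 2.2. In particular, one can decide whether $Ap=h$, $a\le p\le b$ is feasible.*

*Proof.* For (a), compute a banded factorization $M=LH^{-1}L^T$ with $L$ unit triangular and $H$ diagonal. Put $h=HL^{-1}q$. The objective is $\phi$ up to a constant, and its minimizer solves $L^Tp=h-Hx^*$.

For (b), take $H=I$ and $L=A^T$. Then $x^*$ is the optimal residual. □

Our last example shows that the independence of accuracy matters even for small integer data.

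**Example 5.1.** Take $H=I$, $L=D_2$ and $c=2$, with $m=n-2\ge5$ odd. Let $E$ and $O$ be the even and odd indices. The matrix $M=LL^T$ has the stencil $(1,-4,6,-4,1)$, and $M_{EE}$ has the stencil $(1,6,1)$. The Schur complement

$$Q=M_{OO}-M_{OE}M_{EE}^{-1}M_{EO}$$

satisfies $\|Q\|\le16$ and

$$0<|Q_{m1}|=16/\det M_{EE}\le16\cdot5^{-(m-1)/2}.$$

Let $u$ be the first unit vector multiplied by the sign of $Q_{m1}$. Let $p^0$ equal 2 on $O$ and 0 on $E$. Choose an integer vector $x^0$, with entries of size $O(n^2)$, such that $(Lx^0)_i=20$ for odd $i<m$ and $(Lx^0)_i=0$ otherwise. Put $h=x^0+L^T(p^0+u)$.

Define $p$ by $p_O=p_O^0$ and $p_E=M_{EE}^{-1}(Mu)_E$. Then

$$\|p_E\|\le1,\qquad z_E(p)=0,\qquad z_O(p)=(Lx^0)_O+Qu_O>0.$$

So $p$ is optimal, and $(Lx^*)_m=|Q_{m1}|$. The data have $O(\log n)$ bits per entry, but this nonzero second difference is exponentially small. A method that identifies it through a uniform error tolerance needs $\Omega(n)$ digits, and the bound of [5] then becomes at least quadratic.

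## 6. Concluding remarks

We have shown that the full coordinate gradient descent direction for a banded nonseparable penalty can be computed exactly in subquadratic time. The only dependence on the numerical data is through the logarithm of a matrix condition number. The proof rests on Lemma 3.3, which limits how often a piece can be disturbed through a small interface.

We have not obtained a nearly linear bound for this class, and we do not know whether the exponent $3/2$ can be lowered. The factor $k^{7/2}$ restricts the benefit to signals and narrow images, so square images are not covered at subquadratic cost. When $L$ is rank deficient, the method returns $x^*$ but not a feasible dual optimizer. Finally, the analysis assumes exact arithmetic, its constants have not been optimized, and we have not tested the method numerically.
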